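# On the Exact Optimum Asymptotic Multiuser Efficiency of Large CDMA Systems with I.I.D. Spreading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-system value of the optimum asymptotic multiuser efficiency $\eta$ of a real, synchronous, equal-power CDMA system with $K$ users and spreading gain $N\le K$. For BPSK input, Sedaghat, Müller and Marvasti proved that $\eta\to1$ if $\limsup K/(N\log_3K)$ is below $3/8$ for binary chips, or below $1/2$ for Gaussian chips. We obtain the constant $1/2$ for every fixed i.i.d. chip law with zero mean and unit variance. If the chips also have a finite third absolute moment, we prove an explicit almost sure formula for $\eta$, with vanishing error, for every load $K/N\ge1$ and every finite real input alphabet. For BPSK and non-lattice chips it reads $\eta=\min\{1,\frac{2K}{3e}9^{-K/N}\}+o(1)$. Lattice chips follow a different curve, determined by the entropy of a discrete Gaussian. In particular, BPSK with binary chips has $\eta\to1$ if and only if $K/N\le\frac12\log_3K-0.6496\ldots+o(1)$.

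## I. Introduction

The optimum asymptotic multiuser efficiency $\eta$ is the fraction of the single-user error exponent that the optimum detector retains at high signal-to-noise ratio [1]. Tse and Verdú [2] showed that random spreading gives $\eta\to1$ at every fixed load $K/N$. Sedaghat, Müller and Marvasti [3] allowed the load to grow. With BPSK input and $\zeta=K/(N\log_3K)$ fixed, they proved $\eta\to1$ for $\zeta<3/8$ with binary antipodal chips and for $\zeta<1/2$ with Gaussian chips. For binary chips and $3/8<\zeta<1/2$ they obtained the lower bound $4(1-2\zeta)$. They left open the true value in that range and the behavior of general finite chip alphabets.

This paper computes $\eta$ itself. Throughout, the users have equal powers and a common finite real alphabet, $K\ge N$, and the chips are i.i.d. with a fixed real law of zero mean and unit variance. We define a load parameter $\theta$ and a function $F$ that depends on the chip law only through a lattice span.

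- Theorem 1 gives $\eta\ge F(\theta)-o(1)$ almost surely. For BPSK this yields $\eta\to1$ for every fixed $\zeta<1/2$ and every such chip law.
- Theorem 2 gives $\eta=F(\theta)+o(1)$ almost surely if the chips have a finite third absolute moment. This fixes the critical load up to an additive $o(1)$ and describes the whole transition from $1$ to $0$. If all moments are finite and $K$ is polynomial in $N$, the formula holds for all users simultaneously.
- Theorem 3 gives $\eta$ up to a factor $1+o(1)$, even when $\eta\to0$. It requires $K=O(N\ln N)$, a finite third absolute moment and Cramér's condition, so it covers Gaussian chips.

We also compare efficiency with the detecting property from the coin weighing problem of Erdős and Rényi [4].

Related minima have been studied in discrepancy theory. With $\pm1$ coefficients and the maximum norm, Turner, Meka and Rigollet [5] treat Gaussian matrices, and Altschuler and Niles-Weed [6] treat Bernoulli and Poisson matrices. Larger coefficient sets appear in [7] for a single row, in the first-moment computation of [8] for Gaussian matrices, and in the random integer programs of [9].

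Our lower bound refines the union bound of [2], [3] and keeps the split of [3] between light and heavy error vectors. Our upper bound adapts the method of Perkins and Xu [10] for the symmetric perceptron, in which rows are added one at a time while typical pairs of candidates stay nearly orthogonal. We run it with weights, as in the weighted second moment method [11]. The weights are band-limited, a classical device from local limit theory [12], and this lets us treat discrete and continuous chips together.

Section II proves the results on efficiency. Section III concerns detecting matrices, and Section IV concludes. Three technical proofs are in the appendices.

## II. Optimum Asymptotic Multiuser Efficiency

The received vector is $y=Hb+n$, where $n$ is white Gaussian noise and $H=A/\sqrt N$. The entries of the $N\times K$ matrix $A$, called chips, are independent copies of a real variable $\xi$ with $\mathrm E\xi=0$ and $\mathrm E\xi^2=1$. Symmetry is not assumed.

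The symbols $b_k$ lie in a finite set $\mathcal S\subset\mathbb R$ with at least two points and minimum distance $d_{\min}$. Put
$$\mathcal D=\frac{\mathcal S-\mathcal S}{d_{\min}},\qquad q=|\mathcal D|,\qquad v=\frac1q\sum_{d\in\mathcal D}d^2 .$$
The set $\mathcal D$ is symmetric and contains $0$ and $1$. Its nonzero elements have modulus at least $1$. The efficiencies of user $k$ and of the system are
$$\eta_k=\min_{x\in\mathcal D^K,\ x_k\ne0}\|Hx\|^2,\qquad \eta=\min_k\eta_k .$$
For BPSK we have $\mathcal D=\{0,\pm1\}$, and $\eta$ is the quantity studied in [3]. We measure the load by
$$\theta=\theta(N,K)=\frac{vK}{e}\,q^{-2K/N}.\tag{1}$$

Positive constants $c,C$ do not depend on $N$ or $K$ and may change from line to line. Inequalities are meant for large $N$. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. By the Borel–Cantelli lemma, negligible failure probabilities give almost sure statements along any sequence $K=K(N)$. They do so also along any sequence $N=N(K)$ for which $K$ is at most polynomial in $N$.

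### A. The limit function and preliminary estimates

Let $G$ be the closed subgroup of $\mathbb R$ generated by the numbers $d(a-a')$, where $d\in\mathcal D$ and $a,a'$ lie in the support of $\xi$. There are two cases.

- In the *lattice case*, $G=\Delta\mathbb Z$ with $\Delta>0$. Let $m$ be $\Delta$ times counting measure on $G$.
- In the *non-lattice case*, $G=\mathbb R$. Put $\Delta=0$ and let $m$ be Lebesgue measure.

For $\lambda>0$ and $\gamma\ge0$ define
$$\Theta(\lambda)=\int_Ge^{-\lambda u^2}dm(u),\qquad \Lambda(\gamma)=\frac1{2\pi e}\inf_{\lambda>0}e^{2\lambda\gamma}\Theta(\lambda)^2 .\tag{2}$$
The density $g_\lambda=e^{-\lambda u^2}/\Theta(\lambda)$ has second moment $-(\ln\Theta)'(\lambda)$, which decreases strictly from $\infty$ to $0$. For $\gamma>0$, the infimum is therefore attained where this moment equals $\gamma$. Thus $\Lambda(\gamma)$ is the entropy power of the Gaussian on $G$ with second moment $\gamma$, and $(\ln\Lambda)'=2\lambda>0$.

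Also $\Lambda(0)=\Delta^2/(2\pi e)$, and $\Lambda$ is continuous at $0$ because it is nondecreasing and upper semicontinuous. Hence
$$F(\theta)=\begin{cases}0,&\theta\le\Lambda(0),\\ \Lambda^{-1}(\theta),&\Lambda(0)<\theta<\Lambda(1),\\ 1,&\theta\ge\Lambda(1)\end{cases}\tag{3}$$
is continuous and nondecreasing on $[0,\infty]$. In the non-lattice case, $\Lambda(\gamma)=\gamma$ and $F(\theta)=\min\{1,\theta\}$.

Write $\phi(t)=\mathrm Ee^{it\xi}$ and
$$\Psi(t)=\prod_{d\in\mathcal D}\phi(dt)=\prod_{d\in\mathcal D}|\phi(dt)|.$$
By the definition of $G$, we have $\Psi(t)=1$ exactly when $tG\subset2\pi\mathbb Z$. *Cramér's condition* is $\limsup_{|t|\to\infty}|\phi(t)|<1$. It holds whenever $\xi$ has a density. It implies $\Delta=0$ and $\sup_{|t|\ge t_0}|\phi(t)|<1$ for every $t_0>0$.

Consider a sequence of triples $(N,K,\tau)$ with $N\to\infty$ and $K\ge N$. We call it *critical at level* $\theta_0\in(0,\infty)$ if $\theta/\tau^2\to\theta_0$ and one of the following holds:

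- $\tau\equiv1$;
- Cramér's condition holds and $N^{-B}\le\tau\le1$ for a fixed $B$.

The second option is needed only for Theorem 3. Along a critical sequence, (1) gives
$$cN\ln N\le K\le CN\ln N,\qquad \frac{\tau\,q^{K/N}}{\sqrt{2\pi vK}}\to\frac1{\sqrt{2\pi e\theta_0}} .\tag{4}$$
With $j_0=K/\ln^2K$, it follows that
$$\sum_{j\le q^2j_0}\binom Kjq^j=e^{O(j_0\ln\ln K)}=e^{o(N)}.\tag{5}$$
Let $I=[-\pi/\Delta,\pi/\Delta]$ in the lattice case. Otherwise let $I=[-T/\tau,T/\tau]$, where $T>0$ is any fixed number.

**Lemma 1.** *Along a critical sequence the following hold.*

*(a) $\Psi(t)\le\exp(-c\min\{t^2,1\})$ for $t\in I$.*

*(b) A sum of $j$ independent chips lies in any given interval of length $1$ with probability at most $C/\sqrt j$. If $j\ge j_0/q$, it lies in any given interval of length $\tau$ with probability at most $C\tau/\sqrt j$.*

*Proof.* See Appendix A. ∎

### B. A lower bound for i.i.d. spreading with finite variance

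For a row $(\xi_1,\dots,\xi_K)$ of chips, write $S_x=\sum_kx_k\xi_k$.

**Lemma 2.** *Along a critical sequence at level $\theta_0$, suppose $0<\gamma<1$ and $\Lambda(\gamma)<\theta_0$. Then $\mathrm P(\eta\le\gamma\tau^2)\le e^{-cN}$.*

*Proof.* Since the rows are independent, for every $\lambda>0$,
$$\mathrm P(\|Hx\|^2\le\gamma\tau^2)\le\big(e^{\lambda\gamma}\,\mathrm Ee^{-\lambda S_x^2/\tau^2}\big)^N.\tag{6}$$
Choose $\varepsilon>0$ with $\Lambda(\gamma)<(1-\varepsilon)\theta_0$. We sum over three classes of nonzero $x$. If $x$ has $j$ nonzero entries, some $d\ne0$ occurs at least $j/q$ times. After conditioning on the chips at the other positions, Lemma 1(b) therefore applies to $S_x$.

*Class 1: $j\le j_0$.* As $\tau\le1$, it suffices to use (6) with $\tau$ replaced by $1$. Summing over unit intervals gives $\mathrm Ee^{-S_x^2}\le C/\sqrt j$. Thus, with $\lambda=1$, the bound is at most $e^{-N}$ once $j$ exceeds a constant.

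For the remaining $j$, the variable $S_x$ has one of finitely many laws, each with $\mathrm ES_x^2\ge1>\gamma$. The function $e^{\lambda\gamma}\mathrm Ee^{-\lambda S_x^2}$ then has a negative right derivative at $\lambda=0$, so a small $\lambda$ gives the bound $e^{-cN}$. By (5), this class contributes at most $e^{o(N)-cN}$.

*Class 2: $j>j_0$, and some $d\in\mathcal D$ occurs fewer than $(1-\varepsilon)K/q$ times.* By Hoeffding's inequality there are at most $q^Ke^{-cK}$ such vectors. Lemma 1(b) gives $\mathrm Ee^{-S_x^2/\tau^2}\le C\tau\ln K/\sqrt K$. By (4) and (6), this class contributes at most $e^{-cK}(C\ln K)^N\le e^{-cK/2}$.

*Class 3: every $d\in\mathcal D$ occurs at least $n=\lceil(1-\varepsilon)K/q\rceil$ times.* Let $U_n$ have characteristic function $\Psi^n$. It is a sum of $n$ i.i.d. centered variables with variance $qv$. These take values in $G$, because $\sum_{d\in\mathcal D}d=0$. Since $|\mathrm Ee^{itS_x}|\le\Psi(t)^n$,
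$$\mathrm Ee^{-\lambda S_x^2/\tau^2}\le\frac{\tau}{\sqrt{4\pi\lambda}}\int_{\mathbb R}e^{-\tau^2t^2/(4\lambda)}\Psi(t)^n\,dt=\mathrm Ee^{-\lambda U_n^2/\tau^2}.\tag{7}$$
We claim that the right side equals $(1+o(1))\,\tau\Theta(\lambda)/\sqrt{2\pi nqv}$.

For $\tau\equiv1$ we use the classical lattice and non-lattice local limit theorems [12, Sec. 3.5]. Since $\Psi(t)=1$ only when $tG\subset2\pi\mathbb Z$, they give $\sqrt{2\pi nqv}\,\mathrm P(U_n\in J)\to m(J)$ for every bounded interval $J$. Lemma 1(b) bounds the left side uniformly over unit intervals, so dominated convergence proves the claim.

Under Cramér's condition, the frequencies outside a small fixed neighborhood of $0$ contribute at most $e^{-cn}=o(\tau/\sqrt n)$ to (7). Inside it, $\Psi(t)=\exp(-qvt^2/2+o(t^2))$, and Laplace's method proves the claim.

Now take the $\lambda$ that is optimal in (2). There are at most $q^K$ vectors, so by (4) this class contributes at most
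$$\left(\frac{\Lambda(\gamma)}{(1-\varepsilon)\theta_0}+o(1)\right)^{N/2}\le e^{-cN}.\qquad∎$$

**Theorem 1.** *Let $\mathrm E\xi=0$ and $\mathrm E\xi^2=1$. For every $\varepsilon>0$,*
$$F(\theta)-\varepsilon\le\eta\le1+\varepsilon$$
*outside an event of negligible probability, uniformly in $K\ge N$. In particular, $\eta\to1$ almost surely if $\liminf\theta\ge\Lambda(1)$.*

*Proof.* Each column of $H$ has squared norm at most $1+\varepsilon$ with probability at least $1/2$, by the weak law of large numbers. Hence $\mathrm P(\eta>1+\varepsilon)\le2^{-K}$.

For the lower bound, by passing to subsequences it suffices to treat sequences with $\theta\to\theta_\infty\in[0,\infty]$. For $K\ge N$, the ratio $\theta(N,K+1)/\theta(N,K)$ lies in $[q^{-2/N},1)$. Moreover $\theta(N,N)\to\infty$, while $\theta(N,K)\to0$ as $K\to\infty$. Hence for every $\theta_0\in(0,\infty)$ there are $K_0(N)\ge N$ with $\theta(N,K_0)\to\theta_0$.

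We may assume $F(\theta_\infty)>0$. Let $0<\gamma<F(\theta_\infty)$ and choose $\theta_0$ with $\Lambda(\gamma)<\theta_0<\theta_\infty$. Then $K\le K_0$ eventually. Adding users cannot increase $\eta$, so Lemma 2 applied to $(N,K_0,1)$ gives $\mathrm P(\eta\le\gamma)\le e^{-cN}$. Continuity of $F$ completes the proof. ∎

### C. The exact efficiency for i.i.d. spreading with a finite third moment

In this subsection $\mathrm E|\xi|^3<\infty$. To show that a short vector $Hx$ exists, we give each candidate $x$ a weight and prove that the total weight stays large.

We call $f:G\to[0,\infty)$ a *test function* if either $\Delta>0$ and $f$ decays faster than every power, or $\Delta=0$ and $f$ is a Schwartz function with compactly supported Fourier transform.

**Lemma 3.** *Let $\gamma>0$ and $\Lambda(\gamma)>\theta_0>0$. There are $s>0$ and a probability density $w$ on $G$ such that $w$, $w^{1+s}$ and $u^2w$ are test functions and*
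$$\int u^2w\,dm<\gamma,\qquad\int w^{1+s}dm<(2\pi e\theta_0)^{-s/2}.\tag{8}$$

*Proof.* Choose $0<\gamma'<\gamma$ with $\Lambda(\gamma')>\theta_0$, and let $g=g_\lambda$ have second moment $\gamma'$. As $s\downarrow0$,
$$-\frac1s\ln\int g^{1+s}dm\to\lambda\gamma'+\ln\Theta(\lambda)=\tfrac12\ln\big(2\pi e\Lambda(\gamma')\big).$$
Thus $g$ satisfies (8) with $s=1/r$ for a large integer $r$. In the lattice case take $w=g$.

Otherwise, approximate $g^{1/(2r)}$ in the Schwartz topology by a real function $f$ with smooth, compactly supported Fourier transform. Take $w=f^{2r}/\int f^{2r}$. Then $w^{1+s}$ is a multiple of $f^{2r+2}$, so all three functions are test functions. The strict inequalities (8) persist for a good enough approximation. ∎

For the next two lemmas, fix such a $w$ and a critical sequence in which $q$ divides $K$.

*Truncated chips.* We use chips distributed as $\xi$ conditioned on $|\xi|\le N^{2/5}$ and then centered. They are bounded by $2K^{2/5}$, their variance $\sigma^2$ tends to $1$, and their third absolute moments are bounded. Lemma 1 holds for them as well, as shown in Appendix A.

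*Candidates.* Let $\mathcal X$ be the set of $x\in\mathcal D^K$ with $x_1=1$ in which every $d\in\mathcal D$ occurs exactly $K/q$ times. Then $|\mathcal X|\ge q^KK^{-C}$. For $x\in\mathcal X$ we have $\sum_kx_k=0$. Hence centering the chips does not change $S_x$, and $S_x\in G$. The variance of $S_x$ is $V=\sigma^2vK$.

*Weights.* Put
$$\kappa=\frac{\sqrt{2\pi V}}\tau,\qquad W_x=\kappa\,w(S_x/\tau)\,\mathbf 1\{|S_x|\le\tau K^{1/10}\}.$$
Since $\kappa\le K^C$ and $w$ decays faster than every power,
$$0\le\kappa\,w(S_x/\tau)-W_x\le1/K.\tag{9}$$

*Pairs.* For $x,z\in\mathcal X$, let $n_{dd'}$ count the positions where $(x_k,z_k)=(d,d')$. These counts form the *joint type* of the pair. Put
$$\delta(x,z)=\max_{d,d'}\,|n_{dd'}/K-q^{-2}|.$$
Since $\sum_dd=0$, we have $|x^Tz|\le CK\delta(x,z)$.

Call $x,z$ *aligned* if all $(d,d')$ with $n_{dd'}\ge j_0$ lie on one line through the origin. Some pair $(1,a)$ always occurs at least $K/q^2\ge j_0$ times. Alignment therefore forces $z_k=ax_k$ at all but $q^2j_0$ positions. By (5), each $x$ is aligned with at most $e^{o(N)}$ vectors $z$.

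**Lemma 4.** *There is $\delta_0>0$ such that the following hold uniformly over $x,z\in\mathcal X$.*

*(a) For each fixed test function $f$, we have $\kappa\,\mathrm Ef(S_x/\tau)=\int f\,dm+O(K^{-1/2})$. In particular, $\mathrm EW_x=1+O(K^{-1/2})$.*

*(b) If $\delta(x,z)\le\delta_0$, then $\mathrm EW_xW_z\le1+C\delta(x,z)^2+CK^{-1/2}$.*

*(c) If $x,z$ are not aligned, then $\mathrm EW_xW_z\le C\ln^2K$.*

*Proof.* See Appendix B. ∎

Call a probability measure $\mu$ on $\mathcal X$ *diffuse* if
$$(\mu\times\mu)\{\delta>K^{-1/4}\}\le e^{-\sqrt K/5}.$$
The next lemma describes the effect of one new row on such a measure.

**Lemma 5.** *Let $Y=\sum_x\mu(x)W_x$. Uniformly over deterministic diffuse $\mu$, the probability $\mathrm P(Y<1/2)$ is negligible and*
$$\mathrm E\,\frac1{\max\{Y,1/2\}}\le1+CK^{-1/2}.$$

*Proof.* See Appendix C. ∎

We now return to the original chips and arbitrary $K$.

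**Lemma 6.** *Along a critical sequence at level $\theta_0$, suppose $\gamma>0$ and $\Lambda(\gamma)>\theta_0$. Then $\mathrm P(\eta>\gamma\tau^2)$ is negligible. If all moments of $\xi$ are finite, so is $\mathrm P(\eta_1>\gamma\tau^2)$.*

*Proof.* **Step 1: truncation.** Delete every column of $A$ that has an entry of modulus above $N^{2/5}$. Columns are deleted independently, each with probability at most $CN^{-1/5}$. By (4) and the binomial Chernoff bound, the probability of more than $N^{9/10}$ deletions is negligible. If all moments are finite, the probability that column $1$ is deleted is also negligible.

Keep the first $K'$ surviving columns, where $K'$ is the largest multiple of $q$ not exceeding $K-N^{9/10}$. Given the set of deleted columns, the retained entries are i.i.d. with the conditioned law. Since $K-K'=o(N)$, the sequence $(N,K',\tau)$ is critical at the same level.

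Rename $K'$ as $K$. It now suffices to find, in the setting of Lemmas 4 and 5, some $x\in\mathcal X$ with $\|Hx\|^2\le\gamma\tau^2$.

**Step 2: three first-moment bounds.** Let $W_x^{(i)}$ be the weight computed from row $i$. For $0\le\ell\le N$ put
$$\nu_\ell(x)=\frac1{|\mathcal X|}\prod_{i\le\ell}W_x^{(i)},\qquad Z_\ell=\sum_x\nu_\ell(x).$$
We show that, outside an event of negligible probability, for all $\ell$,
$$\max_x\nu_\ell(x)\le e^{-cN},\tag{10}$$
$$(\nu_\ell\times\nu_\ell)\{\text{not aligned and }\delta>K^{-1/4}\}\le e^{-\sqrt K/2},\tag{11}$$
$$\nu_N\{x:\|Hx\|^2>\gamma\tau^2\}\le e^{-\sqrt K}.\tag{12}$$
In each case we bound an expectation. Markov's inequality and a union bound over $\ell$ then give the assertion.

For (10), Lemma 4(a) gives $\mathrm EW_x^{1+s}\le\kappa^s(\int w^{1+s}dm+o(1))$, and this upper bound exceeds $1$. By (4), $\kappa q^{-K/N}\to\sqrt{2\pi e\theta_0}$. Hence (8) yields
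$$\mathrm E\sum_x\nu_\ell(x)^{1+s}\le K^C\Big((2\pi e\theta_0)^{s/2}\int w^{1+s}dm+o(1)\Big)^N\le e^{-cN}.$$

For (11), there are at most $K^C$ joint types. By Hoeffding's inequality and $|\mathcal X|\ge q^KK^{-C}$, a type with deviation $\delta$ occupies a fraction at most $K^Ce^{-2K\delta^2}$ of $\mathcal X^2$. If $K^{-1/4}<\delta\le\delta_0$, Lemma 4(b) gives $(\mathrm EW_xW_z)^\ell\le e^{CN\delta^2}$. If $\delta>\delta_0$, we use Lemma 4(c). By (4), the expectation of the left side of (11) is at most
$$K^Ce^{-3\sqrt K/2}+K^Ce^{-2K\delta_0^2}(C\ln^2K)^N\le e^{-\sqrt K}.$$

For (12), let $u_1,\dots,u_N$ be independent, each having the law of $S_x/\tau$ reweighted by $W_x/\mathrm EW_x$. This law is the same for all $x\in\mathcal X$. We have $0\le u_i^2\le K^{1/5}$. Lemma 4(a) applied to $u^2w$, together with (8), gives $\mathrm Eu_i^2\le\gamma-c$. By Hoeffding's inequality, the left side of (12) has expectation
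$$(\mathrm EW_x)^N\,\mathrm P\Big(\sum_iu_i^2>\gamma N\Big)\le\exp\big(CNK^{-1/2}-cNK^{-2/5}\big)\le e^{-2\sqrt K}.$$

**Step 3: adding the rows.** Let $J_\ell$ be the event that $Z_\ell>0$ and $\nu_\ell/Z_\ell$ is diffuse. It depends only on the first $\ell$ rows. Define $Y_{\ell+1}=Z_{\ell+1}/Z_\ell$ on $J_\ell$, and $Y_{\ell+1}=1$ otherwise.

Apply Lemma 5 conditionally on the preceding rows. It shows that the probability that some $Y_i$ is below $1/2$ is negligible. It also gives
$$\mathrm E\prod_{i\le\ell}\frac1{\max\{Y_i,1/2\}}\le e^{CN/\sqrt K}=e^{o(\sqrt K)},$$
because $N=o(K)$. By Markov's inequality, outside an event of negligible probability,
$$\prod_{i\le\ell}Y_i\ge e^{-\sqrt K/8}\qquad\text{for all }\ell\le N.\tag{13}$$

Assume (10)–(13). We prove by induction that $Z_\ell=\prod_{i\le\ell}Y_i$. This holds for $\ell=0$. If it holds for $\ell$, then $Z_\ell\ge e^{-\sqrt K/8}$. By (10), the aligned pairs have $(\nu_\ell\times\nu_\ell)$-mass at most $e^{o(N)-cN}Z_\ell$. Together with (11), this gives
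$$\frac{(\nu_\ell\times\nu_\ell)\{\delta>K^{-1/4}\}}{Z_\ell^2}\le e^{-\sqrt K/4}+e^{o(N)-cN+\sqrt K/8}\le e^{-\sqrt K/5}.$$
So $J_\ell$ occurs and $Z_{\ell+1}=Z_\ell Y_{\ell+1}$, which completes the induction.

In particular $Z_N\ge e^{-\sqrt K/8}$. By (12), the vectors with $\|Hx\|^2>\gamma\tau^2$ cannot carry all of this mass. Hence some $x\in\mathcal X$ has $\|Hx\|^2\le\gamma\tau^2$. ∎

**Theorem 2.** *Let $\mathrm E\xi=0$, $\mathrm E\xi^2=1$ and $\mathrm E|\xi|^3<\infty$. For every $\varepsilon>0$ and every $p$,*
$$\sup_{K\ge N}\mathrm P\big(|\eta-F(\theta)|>\varepsilon\big)=O(N^{-p}).$$
*Hence $\eta-F(\theta)\to0$ almost surely along every sequence $K=K(N)\ge N$, and $\eta\to1$ almost surely if and only if $\liminf\theta\ge\Lambda(1)$.*

*If all moments of $\xi$ are finite, the same probability bound holds for $\max_k|\eta_k-F(\theta)|$, uniformly over $N\le K\le N^B$ for any fixed $B$.*

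*Proof.* Theorem 1 supplies the lower bounds. For the upper bounds we may again assume $\theta\to\theta_\infty\in[0,\infty]$. Let $\gamma>F(\theta_\infty)$.

If $\gamma>1$, Theorem 1 shows that $\mathrm P(\eta>\gamma)$ is negligible. If all moments are finite, so is $\mathrm P(\eta_1>\gamma)$. Indeed, $\eta_1\le N^{-1}\sum_iA_{i1}^2$, and the $2p$-th central moment of this average is $O(N^{-p})$ for every positive integer $p$.

If $\gamma\le1$, then $\theta_\infty<\Lambda(\gamma)$. Choose $\theta_0$ strictly between these numbers and take $K_0$ as in the proof of Theorem 1. Eventually $K\ge K_0$. Neither $\eta$ nor $\eta_1$ increases when users are added, so Lemma 6 applied to $(N,K_0,1)$ gives the required bounds.

Finally, all $\eta_k$ have the same law, and a union bound over at most $N^B$ users proves the last assertion. ∎

**Theorem 3.** *Let $\xi$ have zero mean, unit variance and a finite third absolute moment, and let it satisfy Cramér's condition. For all fixed $B,\varepsilon>0$,*
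$$\sup_{N\le K\le BN\ln N}\mathrm P\left(\left|\frac{\eta}{\min\{1,\theta\}}-1\right|>\varepsilon\right)$$
*is negligible.*

*Proof.* For $\theta\ge1$ this follows from Theorem 2. For $\theta<1$, the bound on $K$ gives $\theta\ge N^{-2B\ln q}$. Thus $\tau=\sqrt\theta$ makes the sequence critical at level $1$. We may assume $\varepsilon<1$. Since $\Lambda(\gamma)=\gamma$, Lemma 2 applies with $\gamma=1-\varepsilon$ and Lemma 6 applies with $\gamma=1+\varepsilon$. ∎

### D. Binary antipodal and Gaussian spreading with BPSK input

Here $q=3$ and $v=2/3$. With $\omega=K/N-\frac12\log_3K$,
$$\theta=\frac2{3e}K^{1-2\zeta}=\frac2{3e}\,9^{-\omega}.$$
If $\limsup\zeta<1/2$, then $\theta\to\infty$, and Theorem 1 gives $\eta\to1$ for every chip law with zero mean and unit variance. Sequences with $K\to\infty$ and $K<N$ are covered too: add users for the lower bound, and use $\mathrm P(\eta>1+\varepsilon)\le2^{-K}$ for the upper bound. This contains Theorems 1–3 of [3] and replaces the lower bound $4(1-2\zeta)$ by the limit $1$.

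For Gaussian chips and any fixed $\zeta>1/2$, Theorem 3 gives, almost surely,
$$\eta=(1+o(1))\,\frac2{3e}\,K^{1-2\zeta}.$$
At $\zeta=1/2$, with $K$ rounded to an integer, the limit is $2/(3e)$.

For binary antipodal chips, $\Delta=2$, and (3) takes the following form. Put
$$h=\tfrac12\log_3(\pi K/3)-K/N.$$
If $h\le0$, then $F(\theta)=0$. Otherwise $F(\theta)=\min\{1,4\,\mathrm EX^2\}$, where $X$ has law $\mathrm P(X=k)\propto a^{k^2}$ on $\mathbb Z$, and $a\in(0,1)$ is chosen so that the base-3 entropy of $X$ equals $h$.

The table lists, to three decimals, the offset $\omega$ at which the limit falls to a given value. The first numerical column marks the end of the range where the limit is $1$.

| Limit of $\eta$ | $1$ | $1/2$ | $1/4$ | $0$ |
|---|---|---|---|---|
| Gaussian chips | $-0.640$ | $-0.324$ | $-0.009$ | $+\infty$ |
| Binary antipodal chips | $-0.650$ | $-0.401$ | $-0.231$ | $0.021$ |

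Thus binary chips keep unit efficiency up to a load only about $0.01$ below that of Gaussian chips.

More generally, Poisson summation gives $\Theta(\lambda)>\sqrt{\pi/\lambda}$ when $\Delta>0$, and hence $\Lambda(\gamma)>\gamma$. Among the chip laws of Theorem 2, all non-lattice laws therefore have the same limit curve, and no lattice law exceeds it.

## III. Random Detecting Matrices

The matrix $H$ is *detecting* for $\mathcal S$ if it is injective on $\mathcal S^K$, which is equivalent to $\eta>0$. It was pointed out in [3] that a detecting matrix might still have vanishing efficiency. As a by-product of Section II, in the lattice case the two properties have the same threshold.

**Theorem 4.** *Let the chips have zero mean, unit variance and a finite third absolute moment. Let $\Delta>0$ and $K=K(N)\ge N$. If $\liminf\theta>\Delta^2/(2\pi e)$, then $\liminf\eta>0$ almost surely. If $\limsup\theta<\Delta^2/(2\pi e)$, then almost surely $H$ fails to be detecting for all large $N$.*

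*Proof.* The first assertion follows from Theorem 1. For the second, remove users so that $\theta\to\theta_0\in(0,\Delta^2/(2\pi e))$. Repeat the proof of Lemma 6 with $\tau=1$, $\gamma=0$, $s=1$ and $w=\Delta^{-1}\mathbf 1_{\{0\}}$. The second inequality in (8) holds because $\int w^2dm=1/\Delta$. The first was used only for (12), whose left side is now zero. We obtain a nonzero $x\in\mathcal D^K$ with $Hx=0$. ∎

In the non-lattice case the two properties can separate. Consider BPSK input and symmetric chips with a finite support of dimension $r\ge2$ over $\mathbb Q$, such as a multiple of $\{\pm1,\pm\sqrt2\}$. By [3, Theorem 4], the matrix is almost surely eventually detecting for fixed $\zeta<r/2$. By Theorem 2, its efficiency is nevertheless $\min\{1,\theta\}+o(1)$, which tends to $0$ for every fixed $\zeta>1/2$. This determines the efficiency of these chip alphabets, which was left open in [3].

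## IV. Conclusion

For i.i.d. real chips with zero mean, unit variance and a finite third absolute moment, the optimum asymptotic multiuser efficiency at loads $K/N\ge1$ is almost surely $F\big(\frac{vK}{e}q^{-2K/N}\big)+o(1)$. The chip law enters only through the span $\Delta$. The lower bound needs only finite variance. We have not shown that finite variance suffices for the upper bound, and we have not treated complex chips or unequal powers.

## Appendix A: Proof of Lemma 1

There is $t_0\in(0,1]$ such that $\Psi(t)\le|\phi(t)|\le e^{-t^2/4}$ for $|t|\le t_0$. On the rest of $I$ we have $\Psi\le1-c$. For $\tau\equiv1$ this follows by compactness, since $0$ is the only point of $I$ where $\Psi=1$. Otherwise it follows from Cramér's condition. This proves (a).

Esseen's inequality [13] states that, for every real random variable $S$ and every $r>0$,
$$\sup_a\mathrm P(|S-a|\le r)\le Cr\int_{-1/r}^{1/r}|\mathrm Ee^{itS}|\,dt,$$
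with an absolute constant $C$. Taking $r=1/t_0$ gives the bound $C/\sqrt j$, which also settles the case $\tau\equiv1$. Under Cramér's condition, $r=\tau$ gives the bound $C\tau/\sqrt j+Ce^{-cj}$. For $j\ge j_0/q$ the second term is absorbed by the first, because $\tau\ge N^{-B}$. This proves (b).

For the truncated chips of Section II-C, Taylor's formula and the bounded third moments give the estimate near $0$ uniformly in $N$. The conditioned law converges to that of $\xi$ in total variation, and centering does not affect the modulus of a characteristic function. That modulus therefore converges to $|\phi|$ uniformly on $\mathbb R$. The bounds of the form $1-c$ persist, and the same proof applies. ∎

## Appendix B: Proof of Lemma 4

Here $\phi$ and $\Psi$ refer to the truncated chips. Let $\hat f(t)=\int f(u)e^{-itu}dm(u)$. In the non-lattice case choose $T$ so that $[-T,T]$ contains the supports of $\hat f$ and $\hat w$. Since $S_x\in G$, Fourier inversion gives in both cases
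$$\kappa f(S_x/\tau)=\sqrt{\frac V{2\pi}}\int_I\hat f(\tau t)\,e^{itS_x}\,dt .\tag{14}$$
The function $\hat f$ is bounded, $\hat f(\tau t)=\hat f(0)+O(|t|)$, and $|I|\le K^C$. Near $0$ we have $\ln\phi(t)=-\sigma^2t^2/2+O(|t|^3)$, uniformly in $N$. Put $t_1=\ln K/\sqrt K$.

(a) We have $\mathrm Ee^{itS_x}=\Psi(t)^{K/q}$. For $t\in I$ with $|t|>t_1$, this is at most $e^{-c\ln^2K}$ by Lemma 1(a), so these frequencies contribute negligibly. For $|t|\le t_1$, it equals $e^{-Vt^2/2}(1+O(K|t|^3))$. Taking expectations in (14) and integrating gives $\hat f(0)+O(K^{-1/2})$. The assertion about $W_x$ follows from (9).

(b) Let $\Phi(t,t')=\mathrm Ee^{i(tS_x+t'S_z)}$ and $\rho=x^Tz/(vK)$. Then $|\rho|\le C\delta(x,z)$. Choose $\delta_0\le1/(2q^2)$ so small that $\delta(x,z)\le\delta_0$ implies $|\rho|\le1/2$. Keeping only the positions of types $(d,0)$ and $(0,d)$ gives, for $t,t'\in I$,
$$|\Phi(t,t')|\le\big(\Psi(t)\Psi(t')\big)^{K/(2q^2)}\le e^{-cK(\min\{t^2,1\}+\min\{t'^2,1\})}.\tag{15}$$
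By (9) and (14),
$$\mathrm EW_xW_z\le\frac V{2\pi}\iint_{I^2}\hat w(\tau t)\,\hat w(\tau t')\,\Phi(t,t')\,dt\,dt'.$$
By (15), the region outside $[-t_1,t_1]^2$ contributes negligibly. Inside this square the integrand is
$$e^{-V(t^2+2\rho tt'+t'^2)/2}\Big(1+O\big(|t|+|t'|+K|t|^3+K|t'|^3\big)\Big).$$
The upper bound is therefore $(1-\rho^2)^{-1/2}+O(K^{-1/2})$, which proves (b).

(c) There are linearly independent pairs $(d_1,d_1')$ and $(d_2,d_2')$, each occurring at least $j_0$ times. Condition on the chips at all other positions. Then
$$(S_x,S_z)=(d_1,d_1')\,U+(d_2,d_2')\,U'+\text{constant},$$
where $U,U'$ are independent sums of at least $j_0$ chips each.

Only finitely many coefficient matrices occur. Hence, if $(S_x,S_z)$ lies in a given square of side $\tau$, each of $U,U'$ lies in a given interval of length $C\tau$. By Lemma 1(b) this has probability at most $C\tau^2/j_0$. Summing over a grid of squares and using the rapid decay of $w$ gives
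$$\mathrm EW_xW_z\le C\kappa^2\tau^2/j_0\le C\ln^2K.\qquad∎$$

## Appendix C: Proof of Lemma 5

Since $\mu$ is diffuse and $W_x\le K^C$, Lemma 4 gives $\mathrm EY=1+O(K^{-1/2})$ and $\mathrm EY^2\le1+CK^{-1/2}$. Thus $\mathrm E(Y-1)^2\le CK^{-1/2}$. The expectation bound follows from
$$\frac1{\max\{y,1/2\}}\le1-(y-1)+2(y-1)^2\qquad(y\ge0).$$

For the probability bound, put $Y_*=\kappa\sum_x\mu(x)w(S_x/\tau)$ and $M(t)=\sum_x\mu(x)e^{itS_x}$. Fix $p\ge2$. By (14) and Minkowski's inequality,
$$\|Y_*-\mathrm EY_*\|_p\le C\sqrt K\int_I\|M(t)-\mathrm EM(t)\|_p\,dt .\tag{16}$$

*Frequencies $|t|>t_1$.* By (15) and diffuseness,
$$\mathrm E|M(t)|^2=\sum_{x,z}\mu(x)\mu(z)\,\mathrm Ee^{it(S_x-S_z)}\le e^{-c\ln^2K}+e^{-\sqrt K/5}.$$
Since $|M|\le1$, we have $\|M(t)\|_p\le(\mathrm E|M(t)|^2)^{1/p}$. These frequencies therefore contribute negligibly to (16).

*Frequencies $|t|\le t_1$.* Let $M^{(k)}$ be $M=M(t)$ with the chip $\xi_k$ replaced by an independent copy $\xi_k'$. Let $\mathrm E'$ average over the copies. The moment inequality of Boucheron, Bousquet, Lugosi and Massart [14, Theorem 2] holds for any function of independent variables. Applied to the real and imaginary parts of $M$, it gives
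$$\|M-\mathrm EM\|_p\le C_p\big\|\sqrt{\mathcal V}\big\|_p,\qquad\mathcal V=\sum_k\mathrm E'|M-M^{(k)}|^2 .\tag{17}$$

Put $\alpha_k=\sum_x\mu(x)x_ke^{itS_x}$. For every value of the chips, $|\alpha_k|\le C$, and diffuseness gives
$$\sum_k|\alpha_k|^2\le\sum_{x,z}\mu(x)\mu(z)\,|x^Tz|\le CK^{3/4}.$$
Taylor's formula gives
$$M^{(k)}-M=it(\xi_k'-\xi_k)\alpha_k+O\big(t^2(\xi_k'-\xi_k)^2\big).$$
The truncation ensures $|t(\xi_k'-\xi_k)|\le4K^{-1/10}\ln K$. Hence
$$\mathcal V\le Ct^2\sum_k(1+\xi_k^2)\beta_k,\qquad\beta_k=|\alpha_k|^2+K^{-1/5}\ln^2K .$$
Here $\beta_k\le C$ and $\sum_k\beta_k\le CK^{5/6}$. Splitting according to whether $|\xi_k|\le K^{1/18}$ yields
$$\mathcal V\le Ct^2\big(K^{17/18}+Q\big),\qquad Q=\sum_k\xi_k^2\,\mathbf 1\{|\xi_k|>K^{1/18}\}.$$

The bounded third moments give $\mathrm EQ\le CK^{17/18}$. The summands of $Q/K^{17/18}$ are independent and lie in $[0,4]$, where $e^a\le1+Ca$. Therefore $\mathrm E\exp(Q/K^{17/18})\le C$, and so $\|Q\|_p\le C_pK^{17/18}$. By (17),
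$$\|M(t)-\mathrm EM(t)\|_p\le C_pK^{-1/36}\ln K .$$

Substituting both ranges into (16) gives $\|Y_*-\mathrm EY_*\|_p\le C_pK^{-1/36}\ln^2K$. By (9), $|Y-Y_*|\le1/K$, and $\mathrm EY_*\to1$. Markov's inequality now gives
$$\mathrm P(Y<1/2)\le C_p\big(K^{-1/36}\ln^2K\big)^p .$$
Since $p$ is arbitrary, this probability is negligible. ∎
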